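# TiltRank: The Price LambdaRank Pays in NDCG and the Pair Reweighting That Removes It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ranking systems are commonly scored by NDCG and trained with LambdaRank, a pairwise logistic update whose weights follow the current ranking. How good a ranking this update reaches has been unclear since its introduction in 2006. We settle the question for unrestricted scores. With $n$ documents and cutoff $2\le K\le n$, the worst-case ratio of the optimal NDCG@$K$ to LambdaRank's long-run NDCG@$K$ is $\Theta(\sqrt{n/K}+\log\log n)$. Without a cutoff, it is $(1+o(1))\log_2\log_2 n$. In particular, LambdaRank's NDCG can tend to $0$ while the optimum tends to $1$. The remedy is the exponential tilt that PILAF uses to sample response pairs in RLHF. We prove that every consistent reweighting by score gaps must contain this tilt. The resulting rule, TiltRank, reaches an optimal ranking in finitely many steps from every initialization and with every step size.

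## 1 Introduction

Learning to rank underlies web search and recommendation, where its standard metric is normalized discounted cumulative gain (NDCG; Järvelin and Kekäläinen, 2002). This metric is piecewise constant in the model's scores, so it cannot be differentiated usefully. LambdaRank (Burges et al., 2006) instead takes the gradient of a pairwise logistic loss and multiplies each pair's term by the change in NDCG from swapping the pair. Its boosted form, LambdaMART (Wu et al., 2010), remains a standard baseline.

Whether this update optimizes NDCG has remained unresolved. Donmez et al. (2009) gave experimental evidence that it finds local optima. Wang et al. (2018) related its weights to an upper bound on the NDCG loss. Bruch (2021) objected that the loss they propose is not differentiable, and noted that the method still lacks theoretical justification. The consistency theory for fixed losses does not apply, because the weights change whenever the ranking does. We know of no published result that determines how close LambdaRank comes to the optimal NDCG.

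Our starting point is PILAF (Feng et al., 2025), a sampling scheme for reward modeling. Its authors observe that a pairwise logistic gradient differs from the gradient of the true objective through a sigmoid factor. They cancel that factor by drawing pairs with density proportional to $\pi(a)\pi(b)\{1+e^{r(a)-r(b)}\}$, where $\pi$ is the current policy and $r$ the current reward. LambdaRank also reweights a pairwise logistic gradient, but it leaves the sigmoid in place. We determine what this omission costs and show that the same tilt corrects it.

Our contributions are:

- *(Tight approximation ratio)* We prove matching upper and lower bounds on LambdaRank's NDCG for every cutoff $K\ge2$, with the sharp constant when there is no cutoff (Theorem 4.4). The bounds do not assume that the iterates converge.
- *(Necessity of the tilt)* With any positive rank weights, a continuous reweighting by the score gap $z$ can be consistent only if it equals $1+e^z$ times an even function (Theorem 4.3).
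- *(Global convergence)* The tilted rule sorts correctly even when its pair weights change adversarially within fixed positive bounds (Theorem 4.2). This also gives global convergence of Plackett–Luce policy gradient for NDCG.

### 1.1 Related Work

**Fixed surrogates.** NDCG has consistent convex surrogates outside the LambdaRank family (Cossock and Zhang, 2008; Ravikumar et al., 2011; Buffoni et al., 2011). Duchi et al. (2010) proved that convex pairwise losses are inconsistent for pairwise disagreement. Gao and Zhou (2011) showed that a pairwise loss $\phi$ with $\phi(z)+\phi(-z)$ constant is consistent for a multilabel ranking loss. These last two papers are the closest precedents for Theorem 4.3, and our evenness condition is the derivative form of Gao and Zhou's. Their results concern minimizers of a fixed loss. Ours concern trajectories under changing weights.

**Smoothed metrics.** StochasticRank (Ustimenko and Prokhorenkova, 2020) and PL-Rank (Oosterhuis, 2021) differentiate the expected metric of a randomized ranking. Lyzhin et al. (2023) connect such gradients to swaps of neighboring documents. Lemma 4.1 is a version of these known computations. Agarwal et al. (2021) proved global convergence of tabular softmax policy gradient, which includes the choice of a single item.

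## 2 Problem Setup and Motivation

Section 2.1 defines the objective, Section 2.2 defines the update rules, and Section 2.3 explains where the two diverge.

### 2.1 Ranking with NDCG

**Discounts.** Fix a query with $n$ documents and a cutoff $K\le n$. A ranking $\rho$ puts document $i$ at position $\rho_i$. Let
$$d(x)=\frac1{\log_2(1+x)},\qquad D_r=d(r)\,\mathbf 1\{r\le K\},\qquad S_m=\sum_{r\le m}D_r .$$

**Labels.** A nonnegative relevance vector $y$ is drawn from an arbitrary distribution, which may be the empirical distribution of a training set. The normalized gain $G_i\in[0,1]$ is $2^{y_i}-1$ divided by $\max_\rho\sum_j(2^{y_j}-1)D_{\rho_j}$. We set $G=0$ if $y=0$. Define
$$g_i=\mathbb E\,G_i,\qquad a_{ij}=\mathbb E\,(G_i-G_j)_+ .$$
Then $a_{ij}-a_{ji}=g_i-g_j$ and $0\le a_{ij}\le g_i$.

**Objective.** The expected NDCG@$K$ is $J(\rho)=\sum_i g_iD_{\rho_i}$. Sorting by $g$ attains its maximum $J^\star$.

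### 2.2 LambdaRank

As is usual when studying consistency, each document has a free score $s_i$. A *lambda rule* consists of symmetric rank weights $w_{ij}=w(\rho_i,\rho_j)$ and a positive multiplier $W$. For each pair with $y_i>y_j$, it raises $s_i$ and lowers $s_j$ by
$$w_{ij}\,(G_i-G_j)\,W(s_i-s_j)\,\sigma(s_j-s_i),$$
where $\sigma(z)=1/(1+e^{-z})$. Writing $u(z)=W(z)\sigma(-z)$, the expected update is
$$\lambda_i(s,\rho)=\sum_{j\ne i}w_{ij}\big\{a_{ij}\,u(s_i-s_j)-a_{ji}\,u(s_j-s_i)\big\}.\tag{1}$$
LambdaRank has $w_{ij}=|D_{\rho_i}-D_{\rho_j}|$ and $W\equiv1$.

A *run* with step size $\eta>0$ is a sequence
$$s(t+1)=s(t)+\eta\,\mathbb E_{\rho\sim\nu_t}\lambda(s(t),\rho),$$
where $\nu_t$ is any distribution on the rankings that sort $s(t)$ in decreasing order. The *standard run* starts at $s(0)=0$ and takes each $\nu_t$ uniform. We write $\underline J$ and $\overline J$ for the lower and upper limits of $T^{-1}\sum_{t<T}\mathbb E_{\nu_t}J$. A rule is *consistent* if, on every instance, all runs with sufficiently small step size have $\underline J=J^\star$.

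### 2.3 Motivation: Realigning the Update with NDCG

The optimal ranking depends only on the differences $a_{ij}-a_{ji}$. LambdaRank instead pulls each gap $s_i-s_j$ toward $\log(a_{ij}/a_{ji})$. These targets are compatible when the odds follow a Bradley–Terry model, but in general they conflict. Many documents of little value can then hold down a valuable one. We ask how large the resulting loss can be, and which multipliers $W$ prevent it.

## 3 TiltRank: The Pair Weighting Scheme

The scheme has two parts.

(i) Give each pair the symmetric base weight $w_{ij}\,\sigma'(s_i-s_j)$, where $w_{ij}=|d(\rho_i)-d(\rho_j)|$. These are LambdaRank's rank weights without truncation.

(ii) If $y_i>y_j$, multiply the weight by the PILAF tilt $1+e^{s_i-s_j}$.

PILAF draws a pair before its label is known. Only its symmetrized density matters, and the sigmoid cancels to first order. In ranking, the labels are available when the pairs are weighted, so the tilt can be oriented toward the more relevant document. Since $(1+e^z)\sigma(-z)=1$, the cancellation is exact:
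$$\lambda_i^{\rm tilt}=\sum_{j\ne i}w_{ij}\,\sigma'(s_i-s_j)\,(g_i-g_j).\tag{2}$$
The overall multiplier is $W(z)=\sigma'(z)(1+e^z)=\sigma(z)$.

## 4 Theoretical Analysis

Section 4.1 shows that the tilted update finds an optimal ranking. Section 4.2 shows that the tilt is necessary and quantifies the loss without it.

### 4.1 Optimization Considerations

The following identity explains the base weight. Let $J_{\rm PL}(s)$ be the expected value of $J$ when $s$ is perturbed by independent standard Gumbel variables and then sorted. This is the Plackett–Luce policy.

**Lemma 4.1 (Gradient alignment).** *The gradient $\nabla J_{\rm PL}(s)$ has the form (2), with symmetric weights $w_{ij}(s)$ lying between $\min_{r<n}(D_r-D_{r+1})$ and $1$.*

The proof is in Appendix B.1. TiltRank uses different weights, which jump whenever the ranking changes. The next theorem shows that this does not affect the limit.

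**Theorem 4.2 (Global convergence).** *Run update (2) with symmetric weights that vary arbitrarily over time within a fixed compact subset of $(0,\infty)$. For every label distribution, initialization and step size,*
$$g_i>g_j\quad\Longrightarrow\quad s_i(t)-s_j(t)\to+\infty .$$
*In particular, after finitely many steps every ranking produced by TiltRank is optimal.*

The proof is in Appendix A.1. By Lemma 4.1, the theorem also covers gradient ascent on $J_{\rm PL}$ when $K=n$.

If TiltRank is trained on $N$ independent label vectors, it eventually sorts their empirical mean gains. By the law of large numbers, that ranking is almost surely optimal for all large $N$.

### 4.2 Statistical Considerations

Without the tilt, even exact knowledge of the label distribution does not suffice.

**Theorem 4.3 (Necessity of the tilt).** *Consider a lambda rule with positive rank weights and a continuous multiplier $W>0$. Suppose $W(z)/(1+e^z)$ is not even. Then some distribution of binary labels on three documents has a stationary point with distinct scores and a suboptimal ranking.*

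The proof is in Appendix A.2.1. The theorem covers LambdaRank without a cutoff, the NDCG-Loss2 weights of Wang et al. (2018), and the symmetrized tilt $W=1/\sigma'$.

The even factor also matters. Take $W=1+e^z$, so that $u\equiv1$, with $n=K=3$ and $g=(\frac12-\delta,\frac12+\delta,0)$. When $s_1>s_2>s_3$, LambdaRank's weights satisfy $w_{13}>w_{23}$. Thus $\lambda_1>\lambda_2>\lambda_3$ for small $\delta>0$, and the wrong order persists.

Our main result gives the size of LambdaRank's error. Put
$$\ell=\log_2\log_2n,\qquad \mathcal R=\sqrt{n/K}+\ell .$$

**Theorem 4.4 (Approximation ratio of LambdaRank).** *There are absolute constants $C,n_0$ such that the following hold for $n\ge n_0$ and $2\le K\le n$.*

*(a) On every instance, every run satisfies $\underline J\ge J^\star/(C\mathcal R)$.*

*(b) There is a distribution on three binary label vectors with $J^\star\ge1/2$ for which the standard run, with any $\eta\le1/(4n)$, satisfies $\overline J\le C/\mathcal R$.*

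*(c) If $K=n$, every run on every instance satisfies $\underline J\ge J^\star/(\ell+C\log\ell)$. There is also an instance with $J^\star\ge1-2\ell^{-2}$ on which every run with $\eta\le1/(4n)$ satisfies $\overline J\le J^\star/(\ell-C\log\ell)$.*

The proof occupies Appendices A.2.2–A.2.5. Both directions use the fact that each document's updates average to zero over time. The guarantee follows because a valuable document can stay low only if the others hold a large total gain. In the hard instances, many filler documents supply that gain, pulling the good documents down while pushing a few decoys up.

## 5 TiltRank Algorithm

One step on a labeled list proceeds as follows.

1. Sort the scores to obtain $\rho$.
2. For each pair with $y_i>y_j$, compute $\lambda_{ij}=|d(\rho_i)-d(\rho_j)|\,(G_i-G_j)\,\sigma(s_j-s_i)\,\sigma(s_i-s_j)$.
3. For each such pair, add $\eta\lambda_{ij}$ to $s_i$ and subtract it from $s_j$.

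Averaging these updates over the label distribution gives (2).

**Cost analysis.** Compared with untruncated LambdaRank, the only change is the last factor in step 2. It equals one minus a quantity that is already computed. No rankings are sampled and no hyperparameter is added.

## 6 Conclusion

LambdaRank is inconsistent for NDCG, with worst-case ratio $\Theta(\sqrt{n/K}+\log\log n)$. Among reweightings by score gaps, the PILAF tilt is necessary for consistency. Combined with the base weight $\sigma'$, it is sufficient.

These results concern free scores and exact expected or full-batch updates. We do not analyze tree fitting or single-sample stochastic updates, give a convergence rate for TiltRank, or report experiments. The $\sqrt{n/K}$ construction uses groups of tied documents and is proved only for the standard run. The $\log\log n$ construction applies to every initialization and tie-breaking rule, but requires extremely large $n$.

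## A Proof of Main Results

### A.1 Optimization Considerations: Proof of Theorem 4.2

#### A.1.1 Building Blocks

Let $E=\{(i,j):g_i>g_j\}$. For an edge $e=(i,j)$, let $v_e$ be the $i$th unit vector minus the $j$th, and let $z_e=\langle v_e,s\rangle$. A *sorting sequence* is a sequence satisfying
$$s(t+1)=s(t)+\sum_{e\in E}\beta_e(t)\exp\{-|z_e(t)|\}\,v_e,\qquad 0<\beta_-\le\beta_e(t)\le\beta_+ .$$
Its steps are bounded and preserve $\sum_i s_i$. Since $\frac14e^{-|z|}\le\sigma'(z)\le e^{-|z|}$, the runs in Theorem 4.2 are sorting sequences.

#### A.1.2 Derivation of Theorem 4.2

We prove by induction on the number of documents that every sorting sequence has $z_e\to+\infty$ for all $e\in E$. The case $E=\emptyset$ is trivial. Otherwise let $\Delta=\min_e\langle v_e,g\rangle>0$.

**Step 1: The scores spread out.** Each step raises $\langle g,s\rangle$ by at least $\Delta\sum_e\beta_e\exp(-|z_e|)$. If $\langle g,s\rangle$ stayed bounded, these terms would be summable and $s(t)$ would converge. The terms would then be bounded away from zero, a contradiction. So $\langle g,s\rangle\to\infty$, and hence $\max_is_i-\min_is_i\to\infty$.

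**Step 2: Bounded inversions are corrected.** Call $E'\subseteq E$ *separable* if $\limsup_t\min_{e\in E'}z_e(t)=\infty$. The empty set counts as separable. We claim that $E'$ is separable whenever its gaps are all bounded below along some sequence $t_m\to\infty$.

Pass to a subsequence on which every difference $s_i(t_m)-s_j(t_m)$ converges in $[-\infty,\infty]$ and every $\beta_e(t_m+\tau)$ converges, for $\tau=0,1,\dots$. Group documents into clusters by finiteness of their limiting difference. By Step 1, every cluster is a proper subset.

For fixed $\tau$, the terms between clusters vanish as $m\to\infty$. By induction on $\tau$, the scores of a cluster at time $t_m+\tau$, less the score of one fixed member at time $t_m$, therefore converge. Their limits form a sorting sequence in $\tau$.

By the induction hypothesis, for any $M$ there is a $\tau$ at which all limiting gaps $z_e$ within clusters exceed $M$. Edges of $E'$ between clusters have limiting gap $+\infty$. This proves the claim.

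Now fix a maximal separable set $E^\star$. The claim and maximality imply that, for every $M'$ and all sufficiently large $t$,
$$\min_{e\in E^\star}z_e(t)\ge0\quad\Longrightarrow\quad z_e(t)\le-M'\ \text{ for all }e\notin E^\star.\tag{3}$$

**Step 3: Separation persists.** Suppose $E^\star\neq\emptyset$. For large $M$, let $r_t$ be the Euclidean distance from $s(t)$ to the convex set
$$\mathcal P=\{x:\langle v_e,x\rangle\ge M\text{ for all }e\in E^\star\},$$
and let $\omega_t=\max_{e\in E^\star}(M-z_e(t))_+$. Since $s(t)+\omega_tg/\Delta\in\mathcal P$,
$$\omega_t/\sqrt2\le r_t\le\kappa\omega_t,\qquad\text{where }\kappa=\|g\|_2/\Delta .$$
Choose $\bar\omega>0$ such that $\beta_-\omega e^\omega\ge\beta_+|E|+\kappa\omega+1$ for all $\omega\ge\bar\omega$. Put $\bar r=\kappa\bar\omega$. Neither constant depends on $M$.

We show that $r_t\le\bar r+1$ implies $r_{t+1}\le\bar r+1$ when $M$, and then $t$, are large enough. The hypothesis gives $z_e\ge M-\sqrt2(\bar r+1)\ge0$ on $E^\star$. By (3), the remaining edges contribute a vector of norm at most $e^{-M}$ to the step. The whole step thus has norm $O(e^{-M})$, so its squared norm is at most $e^{-M}$. This settles the case $r_t\le\bar r$.

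If $r_t>\bar r$, then $\omega_t\ge\bar\omega$. Let $x$ be the projection of $s(t)$ onto $\mathcal P$, so that $\langle s(t)-x,v_e\rangle\le z_e-M$ on $E^\star$. Consider the inner product of $s(t)-x$ with the step.

- An edge attaining $\omega_t$ contributes at most $-\beta_-\omega_te^{\omega_t-M}$.
- Each other edge of $E^\star$ contributes at most $\beta_+e^{-M}$.
- The edges outside $E^\star$ together contribute at most $\kappa\omega_te^{-M}$.

Hence
$$r_{t+1}^2\le r_t^2+2e^{-M}\big(\beta_+|E|+\kappa\omega_t-\beta_-\omega_te^{\omega_t}\big)+e^{-M}\le r_t^2 .$$

Separability gives $r_t=0$ at arbitrarily late times. Therefore $\liminf_t z_e\ge M-\sqrt2(\bar r+1)$ on $E^\star$. Since $M$ is arbitrary, $z_e\to+\infty$ on $E^\star$. By (3), $z_e\to-\infty$ off $E^\star$, which also holds if $E^\star$ is empty.

**Step 4: No inversion survives.** The relative order of any two documents with different $g$ is eventually fixed. Split the sorted list into maximal blocks of equal $g$. These blocks and their order are then also fixed.

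If $E^\star\ne E$, some block $P$ lies directly above a block $Q$ with larger $g$. Let $I$ be the union of $P$ and all blocks above it. Let $\gamma_t$ be the smallest score gap between $P$ and $Q$, and let $\zeta_t=\min_e|z_e(t)|$. Both tend to infinity.

Edges between $P$ and $Q$ lower $\sum_{i\in I}s_i$ by at least $\beta_-e^{-\gamma_t}$ per step. Every other edge leaving $I$ has $|z_e|\ge\gamma_t+\zeta_t$, so together they raise the sum by at most $\beta_+|E|e^{-\gamma_t-\zeta_t}$. The sum is therefore eventually decreasing. But
$$n\sum_{i\in I}s_i-|I|\sum_js_j=\sum_{i\in I,\,j\notin I}(s_i-s_j)\ge\gamma_t\to\infty,$$
and $\sum_js_j$ is constant. This contradiction gives $E^\star=E$. ∎

### A.2 Statistical Considerations

#### A.2.1 Proof of Theorem 4.3

Since $u(z)=W(z)/(1+e^z)$, there is a $z>0$ with $\theta=u(z)/u(-z)\ne1$. Take positive numbers $x_i,x_i'$ for $i=1,2,3$. Give the pattern "only $i$ is relevant" mass $x_i$, and the pattern "all but $i$ are relevant" mass $S_2x'_i$. Up to a common normalization, $a_{ij}=x_i+x_j'$.

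Let $s=(z+\delta,z,0)$, and fix the weights of the ranking $(1,2,3)$. Write $\Phi_{ij}$ for the $j$th summand of $\lambda_i$ in (1). Then $s$ is stationary if $\Phi_{12}=\Phi_{23}=-\Phi_{13}$. At $\delta=0$, the terms $\Phi_{12},\Phi_{13},\Phi_{23}$ are positive multiples of
$$x_1+x_2'-x_2-x_1',\qquad \theta(x_1+x_3')-x_3-x_1',\qquad \theta(x_2+x_3')-x_3-x_2' .$$
These vanish at $x_1=x_2=x_3'=1$ and $x_1'=x_2'=x_3=\theta$. Their Jacobian in $(x_1,x_1',x_3)$ has determinant $1-\theta\ne0$.

For small $\varphi>0$, we can therefore adjust those three variables, keeping them positive, so that $\Phi_{12}=\Phi_{23}=-\varphi$ and $\Phi_{13}=\varphi$. At $\delta=0$, $\Phi_{12}$ has the sign of $g_1-g_2$, so $g_1<g_2$.

This invertible linear system depends continuously on $\delta$. For small $\delta>0$ it still has a positive solution with $g_1<g_2$. Then $s$ is stationary and $s_1>s_2>s_3$, so its ranking is suboptimal. ∎

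#### A.2.2 Building Blocks for Theorem 4.4

From here on, $\lambda$ is LambdaRank's update, $n$ is large, and $c,C$ denote positive absolute constants. Note that $|\lambda_i|\le n$. The following two lemmas are proved in Appendix B.

**Lemma A.1.** *Every run satisfies $T^{-1}\sum_{t<T}\mathbb E_{\nu_t}\lambda(s(t),\rho)\to0$.*

**Lemma A.2.** *For integers $k\ge1$ and reals $x\ge1$,*
$$\sum_{r\le k}d(r)\le Ck\,d(k),\qquad\sum_{r\le k}d(r)^2\le Ck\,d(k)^2,\qquad d(x)-d(2x)\ge\frac{d(x)^2}4 .$$
*The function $H(r)=\sum_{l<r}(D_l-D_r)$ is nondecreasing. It equals $S_K$ for $r>K$, and it is at least $r\,d(r)^2/12$ for $2\le r\le K$.*

**The hard family.** Split the documents into $h$ good ones, $k$ decoys and $m$ fillers, with $h,k\le K$. We write $A$, $B$ and $F$ for members of the three groups. The set of relevant documents is

- the good documents, with probability $1-2p$;
- all decoys and fillers, with probability $p$;
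- the decoys, with probability $p$.

Put $\alpha=(1-2p)/S_h$, $\varepsilon=p/S_{n-h}$ and $\gamma=p/S_k$. The only nonzero coefficients are
$$a_{AB}=a_{AF}=\alpha,\qquad a_{BA}=\varepsilon+\gamma,\qquad a_{FA}=\varepsilon,\qquad a_{BF}=\gamma .$$
Moreover,
$$J^\star\ge1-2p,\qquad J(\rho)\le2p+\frac1{S_h}\sum_AD_{\rho_A}.\tag{4}$$

#### A.2.3 Proof of the Guarantees in (a) and (c)

Assume $J^\star>0$, and index the documents so that $g_1\ge\dots\ge g_n$. Choose a limit point $\nu$ of $T^{-1}\sum_{t<T}\nu_t$ with $\mathbb E_\nu J=\underline J$. Set
$$V=\underline J,\qquad \Gamma=\sum_ig_i,\qquad\mu_i=\mathbb E_\nu D_{\rho_i},\qquad f_i=\nu(\rho_i\le K).$$
Then $V=\sum_ig_i\mu_i\le\Gamma$.

**Balance inequality.** If $j$ is ranked above $i$, the expression in braces in (1) is at least $(g_i-g_j)/2$. If $j$ is ranked below $i$, it is at least $-g_j$, and $w_{ij}\le D_{\rho_i}$. Thus
$$\lambda_i\ge\tfrac12g_iH(\rho_i)-\tfrac12J(\rho)-D_{\rho_i}\Gamma .$$
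Averaging over time and applying Lemma A.1 gives
$$g_i\,\mathbb E_\nu H(\rho_i)\le V+2\mu_i\Gamma.\tag{5}$$

**Loss within the cutoff.** Let $\Lambda=(n/K)\log_2(1+n)$, $b=\log_2\Lambda$ and $b'=b+4\log_2b+1$. A uniformly random ranking has expected value $\Gamma S_K/n$, so $\Gamma\le\Lambda J^\star$.

Call $i$ *heavy* if $g_i\ge J^\star/(bi^2)$. The other documents have total gain at most $2J^\star/b$. For heavy $i$, (5) gives $\mathbb E_\nu H(\rho_i)\le3\Lambda bi^2$.

Put $R_i=\lceil\Lambda b^4i^3\rceil$. Since $\log_2(1+i)\ge1+\frac12\log_2i$ and $b'\ge6$,
$$\log_2(1+R_i)\le b'+3\log_2i\le b'\log_2(1+i).$$
That is, $d(R_i)\ge d(i)/b'$. If $R_i\le K$, then Lemma A.2 and the bound $i\,d(i)^2\ge c$ give $H(R_i)\ge c\Lambda b^2i^2$. Markov's inequality then yields $\nu(R_i\le\rho_i\le K)\le C/b$, which also holds trivially when $R_i>K$.

Hence $\mu_i\ge(f_i-C/b)D_i/b'$ for heavy $i$. Multiplying by $g_i$, summing, and adding the remaining documents gives
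$$\sum_if_ig_iD_i\le b'V+\frac CbJ^\star.\tag{6}$$
If $K=n$, the left side is $J^\star$ and $b=\ell+o(1)$. Thus $J^\star\le(\ell+C\log\ell)V$, which is the guarantee in (c).

**Loss beyond the cutoff.** Let $O=\{i:f_i<1/2\}$ and $N^2=\sum_{i\in O}g_i^2$. On $O$ we have $\mathbb E_\nu H(\rho_i)\ge S_K/2$. Multiplying (5) by $g_i$ and summing over $O$ gives
$$S_KN^2\le6V\Gamma .$$
Outside $O$ we have $\mu_i\ge D_K/2$, so
$$\Gamma\le\sqrt n\,N+2V/D_K .$$
Bound $\Gamma$ by twice the larger of these two terms, and use $S_K\ge KD_K$. In either case $N\le12V\sqrt n/(KD_K)$. Cauchy–Schwarz and Lemma A.2 now give
$$\sum_{i\in O}g_iD_i\le CV\sqrt{n/K}.$$
The documents outside $O$ contribute at most twice the left side of (6) to $J^\star$. Therefore
$$J^\star\le CV\sqrt{n/K}+2b'V+CJ^\star/b .$$
Since $b\ge\ell$ is large and $b'\le C\mathcal R$, this proves (a). ∎

#### A.2.4 The Hard Instance for Short Cutoffs

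Suppose $\sqrt{n/K}\ge\ell$. Take $h=\lfloor K/2\rfloor$, $k=K$ and $p=M\sqrt{K/n}$, where $M$ is a large absolute constant. For large $n$,
$$p\le1/20,\qquad m\ge n/2,\qquad\gamma=\varepsilon=p/S_K .$$
Since $K\le3h$, we have $S_K\le3S_h$, and hence $0.9/S_K\le\alpha\le3/S_K$.

By symmetry, each group has a common score throughout the standard run. Let $x=s_A-s_F$ and $y=s_B-s_F$. Each changes by at most $2\eta n\le1/2$ per step. The first update of $s_i$ is a positive multiple of $\sum_j(g_i-g_j)$, with the same multiple for all $i$. Since $g_A>g_B>g_F$, it makes $x$ and $y$ positive.

While $x,y>0$, all fillers lie beyond the cutoff. Let $\delta_A,\delta_B$ be the mean discounts of a good document and a decoy under $\nu_t$. Put $\psi(x)=\alpha\sigma(-x)-\varepsilon\sigma(x)$. The averaged updates are
$$\begin{aligned}
\lambda_A&=m\delta_A\psi(x)+K\phi,\\
\lambda_B&=m\delta_B\varepsilon\sigma(-y)-h\phi,\\
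\lambda_F&=-h\delta_A\psi(x)-K\delta_B\varepsilon\sigma(-y),
\end{aligned}$$
where $\phi=(\mathbb E_{\nu_t}w_{AB})\{\alpha\sigma(y-x)-2\varepsilon\sigma(x-y)\}$.

Since $\mathbb E_{\nu_t}w_{AB}\le\delta_A+\delta_B\le2S_h/h$, we have $|K\phi|\le6$. Also $\lambda_F\le p$. Decoys fill at least half of the first $K$ positions, so $\delta_B\ge D_K/2$. By Lemma A.2, $\delta_B\varepsilon\ge cp/K$.

**The good documents stay above the fillers.** Suppose $0<x\le1$ and $y>0$. Because $\alpha\sigma(-1)>2\varepsilon$, both $\psi(x)$ and $\phi$ are nonnegative, so $x$ does not decrease. If $x>1$, one step leaves it positive.

**The decoys rise.** Let $y_0=\ln(12/p)$. If $0<y\le y_0+1$, then $\sigma(-y)\ge cp$, so
$$\lambda_B\ge c\,mp^2/K-6\ge cM^2-6\ge2$$
for large $M$. Thus $y$ rises by at least $\eta$. It follows that $x,y$ remain positive forever and that eventually $y\ge y_0$.

**The good documents are rarely shown.** If $\delta_A>0$, then $x\ge y$, because there are $K$ decoys. At late times this implies $\psi(x)\le\varepsilon/4-\varepsilon/2$. So at all late times,
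$$\lambda_A\le6-m\varepsilon\delta_A/4 .$$
By Lemma A.1, the long-run average of $\delta_A$ is at most $24/(m\varepsilon)$. Then (4) gives
$$\overline J\le2p+\frac{72h}{mp}\le C\sqrt{K/n}.$$
This proves (b) when $\sqrt{n/K}\ge\ell$. ∎

#### A.2.5 The Hard Instance for Long Cutoffs

Let $L=\log_2n$, and suppose $K\ge L$. This covers $K=n$ and the remaining case $\sqrt{n/K}<\ell$. Take
$$h=1,\qquad k=\lfloor L/\ell^{10}\rfloor,\qquad p=\ell^{-2},\qquad U_0=L/\ell^4 .$$
Then $\alpha\le1$, $\varepsilon\ge cpL/n$, $\gamma\ge p/k$ and $k\gamma\le p\ell\le1$. In particular, every filler has $\lambda_F\ge-\alpha-k\gamma\ge-2$.

Consider any run with $\eta\le1/(4n)$, and define $U=\sum_F\sigma(s_F-s_A)$.

**The fillers hold the good document down.** Suppose $U\le U_0$. At most $2U_0$ fillers have $s_F\ge s_A$, so $\rho_A\le1+k+2U_0\le L$. At least $n/4$ fillers have rank greater than $n/2$. Each of them satisfies $\sigma(s_A-s_F)\ge1/2$ and
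$$w_{AF}\ge d(L)-d(n/2)\ge\frac1{2\ell}.$$
Therefore
$$\lambda_A\le k+U-\frac{\varepsilon n}{16\ell}\le\frac{2L}{\ell^4}-\frac{cL}{\ell^3}\le-3 .$$
So whenever $U\le U_0$, every gap $s_F-s_A$ rises by at least $\eta$. Hence $U$ exceeds $U_0$ at some time. Any one step changes each gap by at most $1/2$, and so multiplies $U$ by at least $e^{-1/2}$. From that time on, $U\ge U_0/2$.

**The fillers push low decoys up.** At such a time, suppose a decoy $B$ is ranked below $A$. Then $\sum_F\sigma(s_F-s_B)\ge U_0/2$. Put $R=U_0/8$ and apply Lemma A.2 in two cases.

- If $\rho_B\le R$, the fillers with rank greater than $2R$ contribute at least $U_0/4$ to this sum. Each has $w_{BF}\ge d(R)-d(2R)\ge1/(4\ell^2)$.
- If $\rho_B>R$, at least $\lfloor R/2\rfloor-k-1\ge R/4$ fillers have rank at most $R/2$. Each has $\sigma(s_F-s_B)\ge1/2$ and $w_{BF}\ge d(R/2)-d(R)\ge1/(4\ell^2)$.

In both cases $\sum_Fw_{BF}\,\sigma(s_F-s_B)\ge cU_0/\ell^2$. The only negative term in $\lambda_B$ comes from $A$, and it is at least $-1$. Since $\gamma U_0/\ell^2\ge\ell^2$, at all late times
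$$\lambda_B\ge-1+c\,\ell^2\,\mathbf 1\{\rho_B>\rho_A\}.$$

**Conclusion.** By Lemma A.1, each decoy lies below $A$ for at most a $C/\ell^2$ fraction of the time. If $\rho_A\le k/2$, at least half of the decoys lie below $A$. By Markov's inequality, this event also has long-run frequency at most $C/\ell^2$. From (4),
$$\overline J\le d(k/2)+\frac C{\ell^2}\le\frac{J^\star}{\ell-C\log\ell},$$
where we used $\log_2(1+k/2)\ge\ell-10\log_2\ell-2$ and $J^\star\ge1-2\ell^{-2}$. This completes (b) and (c). ∎

## B Proof of Auxiliary Results

### B.1 Proof of Lemma 4.1

Let $X_i$ be the perturbed scores, $q$ the Gumbel density, and $\mu_i(s)=\mathbb E D_{\rho_i}$. Fix $j\ne i$, and put $r(x)=1+\#\{l\ne i,j:X_l>x\}$. Then
$$D_{\rho_i}=D_{r(X_i)}-\big(D_{r(X_i)}-D_{r(X_i)+1}\big)\mathbf 1\{X_j>X_i\}.$$
Integrating out $X_j$ and differentiating gives
$$-\frac{\partial\mu_i}{\partial s_j}=\int q(x-s_i)\,q(x-s_j)\,\mathbb E\big[D_{r(x)}-D_{r(x)+1}\big]\,dx .$$
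This expression is symmetric in $i$ and $j$. The difference of two independent Gumbel variables is logistic, so $\int q(x-s_i)q(x-s_j)\,dx=\sigma'(s_i-s_j)$. The display therefore equals $w_{ij}(s)\sigma'(s_i-s_j)$, with $w_{ij}(s)$ in the stated range.

Invariance under a common shift of the scores gives $\partial_i\mu_i=-\sum_{j\ne i}\partial_j\mu_i$. Differentiating $J_{\rm PL}=\sum_ig_i\mu_i$ now yields (2). ∎

### B.2 Proof of Lemma A.1

Since $z\sigma(-z)\le1$,
$$\langle s,\lambda\rangle=\sum_{i\ne j}w_{ij}a_{ij}(s_i-s_j)\sigma(s_j-s_i)\le n^2 .$$
Each step therefore raises $\|s\|_2^2$ by at most $2\eta n^2+\eta^2n^3$, so $\|s(T)\|_2=O(\sqrt T)$. The average update equals $(s(T)-s(0))/(\eta T)$, which tends to zero. ∎

### B.3 Proof of Lemma A.2

Split each sum at $\sqrt k$. The initial terms total at most $\sqrt k\le Ck\,d(k)^2$, and the remaining terms have $d(r)\le2d(k)$. Next,
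$$d(x)-d(2x)=d(x)\,d(2x)\log_2\frac{1+2x}{1+x}\ge\frac{\log_2(3/2)}2\,d(x)^2\ge\frac{d(x)^2}4 .$$
Finally, $H(r+1)-H(r)=r(D_r-D_{r+1})\ge0$, and $H(r)=S_K$ for $r>K$ by definition. For $2\le r\le K$,
$$H(r)\ge\lfloor r/2\rfloor\,\{d(r/2)-d(r)\}\ge\frac{r\,d(r)^2}{12}.\qquad∎$$
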